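# A Parallel Smoothing Method for Convex Regression with an Accelerated, Design-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares (LS) estimator of a convex function from $N$ observations in $\mathbb R^n$ solves a quadratic program with $N(N-1)$ constraints. The parallel dual smoothing method of Aybat and Wang reaches squared error $\mathcal O(\epsilon)$ in $\mathcal O(1/\epsilon)$ iterations for the fitted values, and in $\mathcal O(1/\epsilon^{3/2})$ iterations for the subgradients. Its constants grow with $N$ and depend on the spacing of the data. We give a deterministic parallel method that returns an exactly feasible fit, with residual sum of squares within a factor $1+\epsilon$ of the optimum, in $\mathcal O(n\,\epsilon^{-1/2}\log^{9/2}(N/\epsilon))$ rounds. The constant is absolute, and the bound holds for every data set. The subgradients converge with the same exponent. For fixed $n$ and $\epsilon$, the total work is nearly linear in the number of constraints. We also show that no local method can improve the exponent $1/2$.

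## 1 Introduction

In *convex regression* (CR), one observes pairs $(\bar x_i,\bar y_i)\in\mathbb R^n\times\mathbb R$ for $i\in\mathcal N\triangleq\{1,\dots,N\}$, where $\bar y_i$ is a noisy value of an unknown convex function at $\bar x_i$. The set of locations is called the *design*. The problem goes back to Hildreth [11] and arises in the estimation of production, utility and value functions. The LS estimator, whose consistency is proved in [12, 22], is obtained from the quadratic program (QP)

$$
\min_{y,\,\xi}\Big\{\|y-\bar y\|^2:\ y_j-y_i-\langle \xi_i,\bar x_j-\bar x_i\rangle\ge0,\quad i\ne j\in\mathcal N\Big\}. \tag{1}
$$

We abbreviate the constraints as $A_1y+A_2\xi\ge0$. Let $y^*$ be the unique optimal $y$, let $\xi^*$ be the optimal $\xi$ of least norm, and put $R\triangleq\|y^*-\bar y\|$.

Interior point methods solve (1) to high accuracy. However, their iteration bounds grow polynomially with $N$, and each iteration solves a linear system that couples all observations. Aybat and Wang [3] instead add a Tikhonov term in $\xi$ and apply a parallel accelerated proximal gradient method, P-APG, to the dual. By their Theorems 2 and 3, P-APG attains $\|y-y^*\|^2=\mathcal O(\epsilon)$ in $\mathcal O(NB_\theta/\epsilon)$ iterations. The same accuracy for the subgradients and the constraint violation takes $\mathcal O(NB_\theta/\epsilon^{3/2})$ iterations. Here $B_\theta$ is a bound on the multipliers. It is inversely proportional to the least squared distance between locations assigned to different processors.

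Later work has proceeded in several directions. ADMM and constraint generation methods are developed in [15] and [5]. Chen and Mazumder [8] prove linear convergence for the regularized problem, and Lin, Sun and Toh [13] prove asymptotically superlinear convergence of an augmented Lagrangian method. Both rates involve error bound constants that depend on the data. The best explicit first-order bound we know is due to Siahkamari et al. [24]. For a Lipschitz-penalized version of (1) on normalized data, they need $\mathcal O(N\sqrt n/\epsilon)$ iterations, hence $\mathcal O(N^3/\epsilon)$ operations for fixed $n$. Recently, Senapati and Blanchet [23] showed that, under a random design, many constraints can be dropped while preserving the bound on the statistical risk.

In this paper, we construct a method, E-APG, based on the convex envelope. It proceeds in *rounds*. In a round, $N$ independent subproblems are solved, and then the columns of a few $N\times N$ arrays are summed. Each subproblem is a linear program (LP) with $n+1$ equations and bounds on the variables, except in the last round, where it is a QP in $n$ variables. As in [3], subproblems are solved exactly. Our main result, Theorem 2, states that E-APG returns a *feasible* point $(\hat y,\hat\xi)$ of (1) with

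$$
\|\hat y-y^*\|^2\le\|\hat y-\bar y\|^2-R^2\le\epsilon R^2\qquad\text{after}\qquad \mathcal O\Big(\frac{n}{\sqrt\epsilon}\,\log^{9/2}\frac N\epsilon\Big)\ \text{rounds}.
$$

Thus the exponent of $1/\epsilon$ is halved, the dependence on $N$ is polylogarithmic, and the design does not enter the bound. Theorem 3 lowers the exponent for the subgradients from $3/2$ to $1/2$. For fixed $n$, the total work is $\tilde{\mathcal O}(N^2/\sqrt\epsilon)$. Section 3 gives design-free bounds for two alternative methods, one of which converges linearly. Section 4 proves the lower bound.

Several tools are borrowed. Smoothing a maximum by a strongly convex term is due to Nesterov [19], and the use of $\ell_p$ norms with $p$ near $1$ goes back to [18]. Diakonikolas et al. [9] showed that least squares problems with nonnegative data admit accelerated, scale-free rates. The dual of our reformulation is such a problem, but written explicitly it can have on the order of $N^{n+2}$ columns. To avoid listing them, our inner loop adapts the blocking flow argument of Awerbuch, Khandekar and Rao [2], with the elementary vectors of Rockafellar [20] in place of short paths. Reaching high accuracy through crude solutions of residual problems follows the iterative refinement idea of [1].

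**Notations.** $\|\cdot\|$ is the Euclidean norm, $(\cdot)_+$ is the componentwise positive part, $\mathbf 1$ is the vector of ones, and $e_i$ is the $i$-th unit vector. $\tilde{\mathcal O}$ hides logarithmic factors. A matrix $\theta\in\mathbb R^{N\times N}$ has rows $\theta_i$, columns $\theta_{\cdot j}$, row sums $r(\theta)\in\mathbb R^N$ and column sums $c(\theta)\in\mathbb R^N$. We write $\|\theta\|_{1,2}\triangleq(\sum_j\|\theta_{\cdot j}\|_1^2)^{1/2}$, so that $\|c(\theta)\|\le\|\theta\|_{1,2}$. Throughout, $N\ge3$. The locations need not be distinct.

## 2 Methodology

Let $\mathcal Y$ be the set of $y$ such that $(y,\xi)$ is feasible in (1) for some $\xi$. It is a polyhedral cone containing $\pm\mathbf 1$, and $y^*$ is the projection of $\bar y$ onto it. We first eliminate $\xi$ by means of the usual LP description of the convex envelope.

**Definition 1.** For $i\in\mathcal N$ and $y\in\mathbb R^N$, let

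$$
\Theta_i\triangleq\Big\{\lambda\in\mathbb R^N_+:\ \sum_j\lambda_j(\bar x_j-\bar x_i)=0\Big\},\qquad E_i(y)\triangleq\min\{\langle\lambda,y\rangle:\ \lambda\in\Theta_i,\ \langle\mathbf 1,\lambda\rangle=1\}.
$$

Let $E(y)\triangleq[E_i(y)]_{i\in\mathcal N}$, and let $\Theta$ be the cone of matrices with $\theta_i\in\Theta_i$ for all $i$.

**Lemma 1.** *For all $y$, we have $E(y)\le y$ and $E(y)\in\mathcal Y$. If $y\in\mathcal Y$, then $E(y)=y$. Moreover, $E$ is monotone and $\|E(y)-E(y')\|_\infty\le\|y-y'\|_\infty$.*

*Proof.* Taking $\lambda=e_i$ gives $E(y)\le y$. By LP duality, $E_i(y)$ is the maximum of $a(\bar x_i)$ over affine functions $a$ with $a(\bar x_j)\le y_j$ for all $j$. A maximizer $a_i$ satisfies $a_i(\bar x_j)\le E_j(y)$ for all $j$. Hence $E(y)$ and the slopes of the $a_i$ are feasible in (1).

If $y\in\mathcal Y$, averaging the constraints $(i,j)$ with weights $\lambda_j$ gives $E_i(y)\ge y_i$. Monotonicity is clear, and together with $E(y+t\mathbf 1)=E(y)+t\mathbf 1$ it gives the last claim. ∎

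One round computes $\Delta\triangleq\|\bar y-E(\bar y)\|_\infty$. If $\Delta=0$, then $y^*=\bar y$. Otherwise we rescale the responses, which rescales the solution by the same factor. So the following costs no generality.

**Assumption 1.** $\Delta=2$.

Lemma 1 gives $\Delta\le\|\bar y-y^*\|_\infty+\|E(y^*)-E(\bar y)\|_\infty\le2R$. Also, $E(\bar y)+\mathbf 1\in\mathcal Y$ is within $1$ of $\bar y$ in each coordinate. Therefore

$$
1\le R\le\sqrt N. \tag{2}
$$

### 2.1 Separability

We raise the responses by a vector $v$, take the convex envelope, and charge the upward and downward movements separately:

$$
F(v)\triangleq\tfrac12\|v\|^2+\tfrac12\big\|(\bar y-E(\bar y+v))_+\big\|^2 .
$$

This unconstrained reformulation is exact.

**Lemma 2.** *The minimum of $F$ is $R^2/2$, and it is attained at $v^*\triangleq(y^*-\bar y)_+$. For every $v$, the point $y=E(\bar y+v)\in\mathcal Y$ satisfies*

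$$
\|y-y^*\|^2\le\|y-\bar y\|^2-R^2\le2F(v)-R^2. \tag{3}
$$

*The function $\sqrt{2F}$ is Lipschitz continuous with constant $N$.*

*Proof.* The first inequality in (3) holds because $y^*$ is the projection of $\bar y$ onto $\mathcal Y$. Since $y-\bar y\le v$, we have $\|(y-\bar y)_+\|\le\|v\|$, which gives the second. In particular, $F\ge R^2/2$.

From $\bar y+v^*\ge y^*$ we get $E(\bar y+v^*)\ge y^*$. Hence $2F(v^*)\le\|(y^*-\bar y)_+\|^2+\|(\bar y-y^*)_+\|^2=R^2$.

Finally, $\sqrt{2F(v)}$ is the norm of $(v,(\bar y-E(\bar y+v))_+)$. By Lemma 1, this vector is Lipschitz in $v$ with constant $\sqrt{N+1}\le N$. ∎

Now define

$$
\mathcal L_0(\theta,v)\triangleq\sum_{i,j\in\mathcal N}(\bar y_i-\bar y_j-v_j)\theta_{ij}-\tfrac12\|r(\theta)\|^2 .
$$

Write $\theta_i=r_i\lambda$ with $\langle\mathbf 1,\lambda\rangle=1$. Maximizing first over $\lambda$ and then over $r_i\ge0$ gives

$$
F(v)=\tfrac12\|v\|^2+\max_{\theta\in\Theta}\mathcal L_0(\theta,v), \tag{4}
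$$

and every maximizer has $r(\theta)=(\bar y-E(\bar y+v))_+$. Thus $F$ is strongly convex, and its evaluation separates over the rows of $\theta$.

### 2.2 Column Regularization Approach

We regularize the multipliers $\theta$ and leave the slopes free. Define $p\in(1,2)$ by $1/p=1-1/(2\ln N)$. For $\gamma>0$, let

$$
h(\theta)\triangleq\tfrac12\sum_{j\in\mathcal N}\|\theta_{\cdot j}\|_p^2,\qquad \mathcal L_\gamma\triangleq\mathcal L_0-\gamma h,\qquad F_\gamma(v)\triangleq\tfrac12\|v\|^2+\max_{\theta\in\Theta}\mathcal L_\gamma(\theta,v).
$$

Clearly $\frac12\|v\|^2\le F_\gamma(v)\le F(v)$.

The function $\frac12\|\cdot\|_p^2$ is differentiable and $(p-1)$-strongly convex with respect to $\|\cdot\|_p$; see [4]. Here $p-1\ge1/(2\ln N)$, and $\|a\|_1^2\le \mathrm e\,\|a\|_p^2$ on $\mathbb R^N$. Hence $h$ is $(1/\kappa)$-strongly convex with respect to $\|\cdot\|_{1,2}$, where $\kappa\triangleq2\mathrm e\ln N$. The maximizer $\theta(v)$ in the definition of $F_\gamma$ is therefore unique, and

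$$
\Gamma_v(\theta)\triangleq\mathcal L_\gamma(\theta(v),v)-\mathcal L_\gamma(\theta,v)\ \ge\ \frac{\gamma}{2\kappa}\|\theta-\theta(v)\|_{1,2}^2,\qquad\theta\in\Theta. \tag{5}
$$

**Lemma 3.** *$F_\gamma$ is $1$-strongly convex. Its gradient $\nabla F_\gamma(v)=v-c(\theta(v))$ is Lipschitz continuous with constant $L\triangleq1+\kappa/\gamma$.*

*Proof.* A maximum of affine functions of $v$ is convex, and Danskin's theorem gives the gradient. Put $d=\theta(v)-\theta(v')$. Adding (5) for $\Gamma_v(\theta(v'))$ and $\Gamma_{v'}(\theta(v))$ yields

$$
\frac\gamma\kappa\|d\|_{1,2}^2\le\langle v'-v,c(d)\rangle\le\|v-v'\|\,\|d\|_{1,2}.
$$

Thus $\|c(d)\|\le(\kappa/\gamma)\|v-v'\|$. ∎

Let $v_\gamma$ be the minimizer of $F_\gamma$. Since $F_\gamma(v_\gamma)\le R^2/2$, we have $\|v_\gamma\|\le R$. A dilation of $v_\gamma$ compensates for the smoothing, whatever the design.

**Lemma 4.** $\ 2F\big((1+\gamma)v_\gamma\big)\le(1+\gamma)^2R^2$.

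*Proof.* Write $v=v_\gamma$, $\theta=\theta(v)$ and $r=r(\theta)$. Since $\nabla F_\gamma(v)=0$, we have $v=c(\theta)$. Consequently,

$$
\frac{\partial h}{\partial\theta_{ij}}(\theta)=\|\theta_{\cdot j}\|_p^{2-p}\,\theta_{ij}^{p-1}\le\|\theta_{\cdot j}\|_p\le v_j .
$$

Let $\lambda\in\Theta_i$ with $\langle\mathbf 1,\lambda\rangle=1$. Adding a positive multiple of $\lambda$ to row $i$ keeps $\theta$ in $\Theta$, so the corresponding directional derivative of $\mathcal L_\gamma$ is nonpositive. With the bound above, this gives $\bar y_i-\langle\lambda,\bar y+(1+\gamma)v\rangle\le r_i$. Hence

$$
\big(\bar y-E(\bar y+(1+\gamma)v)\big)_+\le r .
$$

Next, $t\mapsto\mathcal L_\gamma(t\theta,v)$ is stationary at $t=1$, and $h$ is homogeneous of degree two. It follows that $\mathcal L_\gamma(\theta,v)=\frac12\|r\|^2+\gamma h(\theta)$. Therefore $\|v\|^2+\|r\|^2\le2F_\gamma(v)\le R^2$, and

$$
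2F((1+\gamma)v)\le(1+\gamma)^2\|v\|^2+\|r\|^2\le(1+\gamma)^2R^2. \qquad ∎
$$

By Lemmas 3 and 4, $\tilde{\mathcal O}(1/\sqrt\epsilon)$ gradients of $F_\gamma$ suffice. The remaining difficulty is that $h$ couples the rows of $\theta$, so the gradient no longer separates.

### 2.3 Parallel Computation of the Gradient

Given $\epsilon\in(0,1]$, we fix

$$
\gamma=\epsilon/6,\qquad Z=NL,\qquad J=\lceil12\log_2Z\rceil,
$$
$$
K=4(n+2)J,\qquad M=\lceil144\kappa J\rceil,\qquad T=\lceil\sqrt L\,J\rceil .
$$

We will use the bounds $L\ge\max\{36,\,6\kappa,\,1/\gamma\}$, $Z\ge100$ and $2^{-J}\le Z^{-12}$.

Fix $v\in\mathbb R^N$ and $\theta\in\Theta$. We look for an improving direction in the subspace

$$
\mathcal V\triangleq\Big\{d\in\mathbb R^{N\times N}:\ \sum_{j\in\mathcal N}d_{ij}(\bar x_j-\bar x_i)=0,\ i\in\mathcal N\Big\}.
$$

For any matrix $d$, we treat the row sum as an additional entry, $d_{i0}\triangleq r_i(d)$. These entries are not included in $\|d\|_{1,2}$.

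**Definition 2.** Let $w_j\triangleq\|\theta_{\cdot j}\|_p^{2-p}$. For $i,j\in\mathcal N$, define

$$
U_{ij}(a)\triangleq(\bar y_i-\bar y_j-v_j)a-\frac{\gamma w_j}{p}\big((\theta_{ij}+a)^p-\theta_{ij}^p\big),\qquad U_{i0}(a)\triangleq-\theta_{i0}\,a-\frac{a^2}2 .
$$

For $0\le j\le N$, let $I_{ij}\triangleq[\max\{-\theta_{ij},-2^J\},\,2^J]$. Let $\tilde U_{ij}$ be the piecewise linear interpolant of $U_{ij}$ on $I_{ij}$, extended by $-\infty$ outside $I_{ij}$. Its nodes are the endpoints of $I_{ij}$, the point $0$, and the points $\pm2^k\in I_{ij}$ with integer $|k|\le J$. Finally, set

$$
U(d)\triangleq\sum_{i=1}^N\sum_{j=0}^NU_{ij}(d_{ij}),\qquad \tilde U(d)\triangleq\sum_{i=1}^N\sum_{j=0}^N\tilde U_{ij}(d_{ij}).
$$

All these functions are concave and vanish at zero, and $\tilde U\le U$.

**Lemma 5.** *If $\theta+d\ge0$, then*

$$
U(d)-\frac\gamma2\|d\|_{1,2}^2\le\mathcal L_\gamma(\theta+d,v)-\mathcal L_\gamma(\theta,v)\le U(d).
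$$

*Proof.* Put $a_j=\|\theta_{\cdot j}\|_p$ and $b_j=\|\theta_{\cdot j}+d_{\cdot j}\|_p$. Then $U(d)$ exceeds the middle expression by

$$
\gamma\sum_{j\in\mathcal N}\Big[\tfrac12b_j^2-\tfrac12a_j^2-\tfrac1p\,a_j^{2-p}(b_j^p-a_j^p)\Big].
$$

Each bracket is nonnegative, by convexity of $t\mapsto\frac12t^{2/p}$. Since $(b_j^p-a_j^p)/p\ge a_j^{p-1}(b_j-a_j)$, each bracket is at most $\frac12(b_j-a_j)^2\le\frac12\|d_{\cdot j}\|_1^2$. ∎

**Lemma 6.** *Suppose $\Gamma_v(0)\le Z^2$ and $\Gamma\triangleq\Gamma_v(\theta)\le Z^2$. Then $d^\circ\triangleq\frac12(\theta(v)-\theta)\in\mathcal V$ has entries bounded by $2^J$ in absolute value, and*

$$
\tilde U(d^\circ)\ge\frac\Gamma2-Z^{-8},\qquad\|d^\circ\|_{1,2}^2\le\frac{\kappa\Gamma}{2\gamma}.
$$

*Proof.* The second inequality is (5). Also by (5), both $\|\theta(v)\|_{1,2}^2$ and $\|2d^\circ\|_{1,2}^2$ are at most $2LZ^2\le Z^3$. Hence $\|\theta\|_{1,2}\le Z^2$ and $w_j\le Z^2$. Moreover, $|2d^\circ_{ij}|\le\sqrt N Z^{3/2}\le2^J$, so $2d_{ij}^\circ\in I_{ij}$ for $0\le j\le N$.

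We claim that

$$
\tilde U_{ij}(a/2)\ge\tfrac12U_{ij}(a)-Z^22^{-J},\qquad a\in I_{ij}. \tag{6}
$$

If $|a|\ge2^{-J}$, there is a node $b$ with $\frac12\le b/a\le1$. Concavity then gives $\tilde U_{ij}(a/2)\ge\frac a{2b}U_{ij}(b)\ge\frac12U_{ij}(a)$.

If $|a|<2^{-J}$, then $a/2$ lies between consecutive nodes at distance at most $2^{-J}$. On that interval, $U_{ij}'$ varies by at most $Z^2$. For $j\ge1$ this follows from $\gamma w_j\le Z^2$ and the subadditivity of $t^{p-1}$, and for $j=0$ it is immediate. So the interpolation error is at most $Z^22^{-J}$, and (6) follows from $U_{ij}(a/2)\ge\frac12U_{ij}(a)$.

Now sum (6) over the $N(N+1)\le Z^2$ entries of $2d^\circ$. Lemma 5 gives $U(2d^\circ)\ge\Gamma$, which completes the proof. ∎

The procedure in Fig. 1 handles the coupling term of Lemma 5 through *caps* $u_{ij}$ and *prices* $s_j$. A cap doubles whenever it is fully used. The price of a column is proportional to the sum of its caps.

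> **Procedure STEP**$(\theta,v)$
>
> Round 0: Form $\tilde U$, and set $u^1_{ij}=2^{-J}$ for $i,j\in\mathcal N$.
>
> Round $t$ $(1\le t\le K)$:
>
> 1. $s^t\gets c(u^t)/K$
> 2. Choose $d^t\in\arg\max\{W_t(d):\ d\in\mathcal V,\ |d_{ij}|\le u_{ij}^t\ \text{for } i,j\in\mathcal N\}$, where $W_t(d)\triangleq\tilde U(d)-3\gamma\sum_{i,j\in\mathcal N}s^t_j|d_{ij}|$
> 3. $u_{ij}^{t+1}\gets u_{ij}^t+|d_{ij}^t|$ for $i,j\in\mathcal N$
>
> Return $\theta^+=\theta+\frac1K\sum_{t=1}^Kd^t$.

**Fig. 1** One ascent step for $\mathcal L_\gamma(\cdot,v)$

The maximization in line 2 splits into $N$ LPs, one for each row. Since $d=0$ is feasible, $\tilde U(d^t)$ is finite. Hence $\theta+d^t\in\Theta$ for every $t$, and so $\theta^+\in\Theta$.

**Theorem 1.** *If $\Gamma_v(0)\le Z^2$ and $\Gamma_v(\theta)\le Z^2$, then*

$$
\Gamma_v(\theta^+)\le\Big(1-\frac1{144\kappa}\Big)\Gamma_v(\theta)+Z^{-8}.
$$

*Proof.* Let $\Gamma=\Gamma_v(\theta)$, $\bar d=\theta^+-\theta$ and $s=s^{K+1}\triangleq c(u^{K+1})/K$.

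*The prices cover the coupling term.* We have $s_j^{t+1}-s_j^t=\frac1K\sum_i|d_{ij}^t|$, so $\|\bar d\|_{1,2}\le\|s\|$. The caps imply $s^t\le s^{t+1}\le2s^t$, and hence $\|s^{t+1}\|^2-\|s^t\|^2\le3\langle s^t,s^{t+1}-s^t\rangle$. By concavity,

$$
\tilde U(\bar d)\ge\frac1K\sum_tW_t(d^t)+3\gamma\sum_t\langle s^t,s^{t+1}-s^t\rangle\ge\frac1K\sum_tW_t(d^t)+\gamma\|s\|^2-\gamma\|s^1\|^2 .
$$

Lemma 5 now gives

$$
\Gamma-\Gamma_v(\theta^+)\ge\frac1K\sum_tW_t(d^t)+\frac\gamma2\|s\|^2-\gamma\|s^1\|^2. \tag{7}
$$

*The target direction splits into sparse pieces.* We use the conformal decomposition theorem [20]. It states that every vector $z$ in a subspace defined by $k$ homogeneous linear equations is a finite sum of vectors of that subspace, each with at most $k+1$ nonzero entries. Moreover, each of these nonzero entries has the same strict sign as the corresponding entry of $z$.

Let $d^\circ$ be as in Lemma 6. Its extended row $(d^\circ_{ij})_{j=0}^N$ satisfies $n+1$ equations: the $n$ equations of $\mathcal V$ and the definition of the row sum. Applying the theorem to each row, we write $d^\circ=\sum_{g\in\mathcal G}g$. Each piece $g\in\mathcal V$ has at most $n+2$ nonzero entries. Its signs agree with those of $d^\circ$, including in column $0$.

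For every entry with $d_{ij}^\circ\ne0$, the ratios $g_{ij}/d_{ij}^\circ$ are therefore nonnegative and sum to one over $g\in\mathcal G$. Define the value of a piece by

$$
\omega_g\triangleq\sum_{i\in\mathcal N,\ 0\le j\le N:\ d^\circ_{ij}\ne0}\frac{g_{ij}}{d_{ij}^\circ}\,\tilde U_{ij}(d_{ij}^\circ),\qquad\text{so that}\qquad\sum_{g\in\mathcal G}\omega_g=\tilde U(d^\circ).
$$

Let $b$ be the sum of a subfamily $\mathcal G'\subseteq\mathcal G$, and let $\tau\in[0,1]$. Each $\tau b_{ij}$ lies between $0$ and $d_{ij}^\circ$. Concavity of the $\tilde U_{ij}$ thus gives

$$
\tilde U(\tau b)\ge\tau\sum_{g\in\mathcal G'}\omega_g. \tag{8}
$$

*Each piece is blocked in at most half of the rounds.* Call $(i,j)\in\mathcal N^2$ *saturated* in round $t$ if $|d_{ij}^t|=u_{ij}^t<|d_{ij}^\circ|$. A cap starts at $2^{-J}$, never decreases, and doubles at every saturation. Since $|d_{ij}^\circ|\le2^J$, each pair is saturated in at most $2J$ rounds.

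Let $\mathcal G_t$ consist of the pieces with $\omega_g>0$ that vanish on all pairs saturated in round $t$. A piece with $\omega_g>0$ is missing from at most $2J(n+2)=K/2$ of these families. Therefore

$$
\frac1K\sum_t\sum_{g\in\mathcal G_t}\omega_g\ge\frac12\sum_{g:\,\omega_g>0}\omega_g\ge\frac12\tilde U(d^\circ). \tag{9}
$$

*Each round does as well as the unblocked pieces.* Let $b^t=\sum_{g\in\mathcal G_t}g$ and $\tau\in[0,1]$. The matrix $\tau b^t\in\mathcal V$ may violate some caps, but it satisfies every cap that is tight at $d^t$. Indeed, if $|d_{ij}^t|=u_{ij}^t$, then either the pair is saturated and $b_{ij}^t=0$, or $u_{ij}^t\ge|d_{ij}^\circ|\ge|\tau b_{ij}^t|$.

It follows that a short initial part of the segment from $d^t$ to $\tau b^t$ is feasible in line 2. Optimality of $d^t$ and concavity of $W_t$ then give $W_t(d^t)\ge W_t(\tau b^t)$. Also, $\sum_{i,j\in\mathcal N}s_j^t|b_{ij}^t|\le\|s\|\,\|d^\circ\|_{1,2}$. Using (8) and (9), we obtain

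$$
\begin{aligned}
\frac1K\sum_tW_t(d^t)&\ge\frac\tau2\tilde U(d^\circ)-3\gamma\tau\|s\|\,\|d^\circ\|_{1,2}\\
&\ge\frac\tau2\tilde U(d^\circ)-\frac\gamma2\|s\|^2-\frac92\gamma\tau^2\|d^\circ\|_{1,2}^2 .
\end{aligned}
$$

Substitute this into (7). The terms in $\|s\|^2$ cancel, and Lemma 6 yields

$$
\Gamma-\Gamma_v(\theta^+)\ge\Big(\frac\tau4-\frac94\kappa\tau^2\Big)\Gamma-\frac\tau2Z^{-8}-\gamma\|s^1\|^2 .
$$

Finally, take $\tau=1/(18\kappa)$ and note that $\gamma\|s^1\|^2\le N^32^{-2J}\le\frac12Z^{-8}$. ∎

**Corollary 1.** *Suppose $\|v\|\le12\sqrt N$, and let $\theta$ be the result of $M$ successive calls of STEP$(\cdot,v)$ started from $0$. Then*

$$
\|v-c(\theta)-\nabla F_\gamma(v)\|\le\sqrt{2L}\,Z^{-3}.
$$

*Proof.* By (4), Lemma 1 and Assumption 1, $\Gamma_v(0)\le\frac N2(2+\|v\|)^2\le98N^2\le Z^2$. Since $144\kappa\le8Z$, Theorem 1 shows inductively that the gap stays at most $Z^2$. It also shows that

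$$
\Gamma_v(\theta)\le \mathrm e^{-J}Z^2+144\kappa Z^{-8}\le Z^{-10}+8Z^{-7}\le Z^{-6}.
$$

By (5), $\|c(\theta)-c(\theta(v))\|^2\le2LZ^{-6}$. ∎

### 2.4 Envelope Accelerated Proximal Gradient (E-APG) Algorithm

The complete method is displayed in Fig. 2.

> **Algorithm E-APG**$(\epsilon)$
>
> Iteration 0: Set $v^0=\tilde v^0=0$.
>
> Iteration $k$ $(1\le k\le T)$:
>
> 1. Set $\theta\gets0$, and repeat $\theta\gets\mathrm{STEP}(\theta,\tilde v^{k-1})$ $M$ times
> 2. $v^k\gets\tilde v^{k-1}-\frac1L\big(\tilde v^{k-1}-c(\theta)\big)$
> 3. $\tilde v^k\gets v^k+\frac{\sqrt L-1}{\sqrt L+1}(v^k-v^{k-1})$
>
> Return $\hat y=E\big(\bar y+(1+\gamma)v^T\big)$ and $\hat\xi=\arg\min\{\|\xi\|:\ A_1\hat y+A_2\xi\ge0\}$.

**Fig. 2** The E-APG algorithm

Lines 2 and 3 are Nesterov's method with inexact gradients. We use Proposition 4 of [21] in the following form. Let $f$ be $1$-strongly convex with an $L$-Lipschitz gradient, let $\eta_l$ be the norm of the gradient error in iteration $l$, and put $\rho=(1-L^{-1/2})^{1/2}$. Then

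$$
f(v^k)-\min f\le\rho^{2k}\Big(\sqrt{2(f(v^0)-\min f)}+\sqrt2\sum_{l=1}^k\eta_l\,\rho^{-l}\Big)^2. \tag{10}
$$

**Theorem 2.** *For every data set and every $\epsilon\in(0,1]$, the output of E-APG satisfies*

$$
A_1\hat y+A_2\hat\xi\ge0,\qquad\|\hat y-y^*\|^2\le\|\hat y-\bar y\|^2-R^2\le\epsilon R^2 .
$$

*The number of rounds is $TMK+3=\mathcal O\big(n\,\epsilon^{-1/2}\log^{9/2}(N/\epsilon)\big)$, with an absolute implied constant.*

*Proof.* We show by induction that $\|\tilde v^k\|\le12\sqrt N$. This is clear for $k=0$. Suppose it holds for all indices below $k$. Corollary 1 then gives $\eta_l\le\sqrt{2L}Z^{-3}$ for $l\le k$.

We have $F_\gamma\ge0$, $F_\gamma(0)\le F(0)\le2N$ and $1-\rho\ge1/(2\sqrt L)$. So (10) and strong convexity imply

$$
\|v^k-v_\gamma\|\le\sqrt{8N}\,\rho^k+4\sqrt L\cdot\sqrt{2L}\,Z^{-3}\le\sqrt{8N}\,\rho^k+6LZ^{-3}. \tag{11}
$$

Since $\|v_\gamma\|\le R\le\sqrt N$, we get $\|v^k\|\le4\sqrt N$. The same bound holds for $v^{k-1}$. Hence $\|\tilde v^k\|\le12\sqrt N$, which closes the induction.

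Now $\rho^T\le \mathrm e^{-J/2}\le Z^{-6}$, so (11) gives $N\|v^T-v_\gamma\|\le7Z^{-2}\le\gamma$. By Lemma 4, the Lipschitz bound of Lemma 2, and $R\ge1$,

$$
\sqrt{2F((1+\gamma)v^T)}\le(1+\gamma)(R+\gamma)\le(1+\gamma)^2R .
$$

Moreover, $(1+\gamma)^4\le \mathrm e^{2\epsilon/3}\le1+\epsilon$ for $\epsilon\le1$. The error bounds now follow from (3). Since $\hat y\in\mathcal Y$, the vector $\hat\xi$ exists, and the pair $(\hat y,\hat\xi)$ is feasible.

The calls of STEP take $TMK$ rounds. Three more rounds compute $\Delta$, $\hat y$ and $\hat\xi$. The stated order follows from $J=\mathcal O(\log(N/\epsilon))$ and $L=\mathcal O(\epsilon^{-1}\log N)$. ∎

For the subgradients, we follow the sensitivity argument of [3]. By Theorem 2.1 of Yen [26], the map $b\mapsto\arg\min\{\|\xi\|:A_2\xi\ge b\}$ is Lipschitz continuous on its domain. Let $H$ be its Lipschitz constant. This design-dependent constant also appears in [3, Theorem 3].

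**Theorem 3.** *The output of E-APG satisfies $\|\hat\xi-\xi^*\|^2\le2NH^2R^2\epsilon$.*

*Proof.* The vectors $\hat\xi$ and $\xi^*$ are the values of this map at $-A_1\hat y$ and $-A_1y^*$. Since $A_1^\top A_1=2(NI-\mathbf 1\mathbf 1^\top)$, we have $\|A_1(\hat y-y^*)\|^2\le2N\|\hat y-y^*\|^2$. Apply Theorem 2. ∎

To compare with [3], let $\delta>0$ be a small absolute tolerance. A preliminary run with $\epsilon=1$ determines $R^2$ within a factor of two, so $\epsilon$ can be chosen of order $\delta/R^2$. Table 1 lists the resulting bounds. The $\mathcal O(\delta)$ terms for P-APG also involve the data, through $\|\xi^*\|$, $H$ and $N$.

**Table 1** Iterations of P-APG and rounds of E-APG

| Goal | P-APG [3] | E-APG |
|---|---|---|
| Squared error $\mathcal O(\delta)$ in $y$ | $\mathcal O(NB_\theta/\delta)$ | $\tilde{\mathcal O}(nR/\sqrt\delta)$ |
| Squared error $\mathcal O(\delta)$ in $\xi$ | $\mathcal O(NB_\theta/\delta^{3/2})$ | $\tilde{\mathcal O}(nHR\sqrt{N/\delta})$ |
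| Feasibility | in the limit | exact |

### 2.5 Computational Complexity of E-APG Rounds

We count an arithmetic operation, a comparison, a logarithm or a real power as one operation.

**Corollary 2.** *For fixed $n$, E-APG uses $\mathcal O\big(N^2\epsilon^{-1/2}\log^{11/2}(N/\epsilon)\big)$ operations, with a constant depending only on $n$. It keeps $\mathcal O(N^2)$ numbers between rounds.*

*Proof.* The objective of a row subproblem in Fig. 1 is a sum of $N+1$ univariate concave piecewise linear functions, each with $\mathcal O(J)$ pieces. Introducing one bounded variable per piece gives an LP with $\mathcal O(NJ)$ variables and $n+1$ equations. For a fixed number of equations, such an LP can be solved exactly in time linear in the number of variables [27, 16]. The same applies to the LPs defining $E$.

The computation of $\hat\xi$ splits into $N$ least-norm problems with $n$ variables and $N-1$ inequalities. For fixed $n$, each takes linear time [7]. Thus every round costs $\mathcal O(N^2J)$ operations. Only a fixed number of $N\times N$ arrays is carried between rounds. ∎

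## 3 Competitive Methods

The reformulation in Section 2.1 also yields design-free bounds for two standard methods.

### 3.1 Cutting Plane Method

For very small $\epsilon$, a linear rate is preferable.

**Proposition 1.** *The error and feasibility guarantees of Theorems 2 and 3 can also be attained in $\mathcal O(N\log(N/\epsilon))$ rounds, with an absolute constant, if central computation is allowed between rounds.*

*Proof.* One round computes $F(v)$ and a maximizer $\theta$ in (4), and hence the subgradient $v-c(\theta)$. By (2), the cube $[0,\sqrt N]^N$ contains $v^*$. On this cube $E(\bar y+v)\ge E(\bar y)$, so $0\le F\le N^2/2+2N\le2N^2$.

For a convex function bounded by $B$ in absolute value on a convex body in $\mathbb R^N$, the center of gravity method has error at most $2B(1-1/\mathrm e)^{k/N}$ after $k$ queries [6, Theorem 2.1]. So $\mathcal O(N\log(N/\epsilon))$ rounds give a point $v$ with $2F(v)-R^2\le\epsilon\le\epsilon R^2$. Put $\hat y=E(\bar y+v)$, define $\hat\xi$ as in Fig. 2, and apply (3) and the proof of Theorem 3. ∎

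Vaidya's method [25] achieves the same order of queries with polynomial central computation.

### 3.2 Block Coordinate Method

If parallelism and exact feasibility are given up, the factor $n$ and the logarithms can be removed from the number of passes. Define

$$
\mathcal P_i\triangleq\{\langle\mathbf 1,\lambda\rangle e_i-\lambda:\ \lambda\in\Theta_i\},\qquad\Psi(\nu)\triangleq\tfrac12\Big\|\bar y-\sum_i\nu_i\Big\|^2 .
$$

Minimize $\Psi$ over $\nu_i\in\mathcal P_i$ by the method APPROX of [10], started at $0$, with one uniformly random block per step and unit block constants. Each step projects onto a single cone $\mathcal P_i$. This is an accelerated Dykstra scheme of the kind studied in [17]. The new point is the explicit constant below.

**Proposition 2.** *The iterates $y^k=\bar y-\sum_i\nu_i^k$ satisfy $\mathbb E\|y^k-y^*\|^2\le12R^2(N/k)^2$.*

*Proof.* By Lemma 2, $0\in\partial F(v^*)$ and $E(\bar y+v^*)=y^*$. Danskin's theorem applied to (4) therefore gives $\theta^*\in\Theta$ with

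$$
c(\theta^*)=(y^*-\bar y)_+,\qquad r(\theta^*)=(\bar y-y^*)_+ .
$$

Put $\nu_i^*=r_i(\theta^*)e_i-\theta_i^*\in\mathcal P_i$. Then $\sum_i\nu_i^*=\bar y-y^*$ and $\|\nu^*\|^2\le2\|r(\theta^*)\|^2\le2R^2$.

We have $\langle y^*,\bar y-y^*\rangle=0$, and $\langle y^*,\nu_i\rangle\le0$ for $\nu_i\in\mathcal P_i$. Hence every feasible $\nu$ satisfies

$$
\Psi(\nu)-\Psi(\nu^*)\ge\tfrac12\Big\|\bar y-\sum_i\nu_i-y^*\Big\|^2,
$$

and $\Psi(0)-\Psi(\nu^*)=R^2/2$. In particular, $\nu^*$ is optimal. Theorem 3 of [10] gives

$$
\mathbb E\,\Psi(\nu^k)-\Psi(\nu^*)\le\frac{4N^2}{(k-1+2N)^2}\Big(\Psi(0)-\Psi(\nu^*)+\tfrac12\|\nu^*\|^2\Big)\le\frac{6N^2R^2}{k^2}. \qquad ∎
$$

## 4 A Lower Bound for Local Methods

Join observations $i$ and $j$ if $\theta_{ij}+\theta_{ji}>0$ for some $\theta\in\Theta$. In the spirit of [14], call a deterministic method *$t$-local* if $\hat y_i$ depends only on the design, $\epsilon$, $\Delta$, and the responses within graph distance $t$ of $i$. In this section we do not impose Assumption 1.

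In E-APG, the variables of row $i$ that belong to non-neighbors are forced to be zero and can be deleted. A round then passes information from columns to neighboring rows and back. Hence a run of $t$ rounds is $2t$-local.

**Theorem 4.** *Let $m$ be a positive multiple of $4$, and let $\epsilon<1/(224m^2)$. There is a design of $N=3m$ points in $\mathbb R^3$ on which no $(m/2)$-local method guarantees $\|\hat y-y^*\|^2\le\epsilon R^2$ for all responses.*

*Proof.* With $k$ taken modulo $m$, let $a_k^\pm=(\cos\frac{2\pi k}m,\sin\frac{2\pi k}m,\pm1)$ be the vertices of a prism. Add the centers of its lateral facets,

$$
o_k=\tfrac12(a_k^++a_{k+1}^-)=\tfrac12(a_k^-+a_{k+1}^+).
$$

A convex combination that represents a point of a face uses only points of that face. So the only edges of the graph join each $o_k$ to the four corners of its facet.

For $\alpha\in\{\frac12,\frac34\}$, let $z_k=2/m$ for $1\le k\le\alpha m$, and $z_k=0$ for $\alpha m<k\le m$. Their mean is $\bar z=2\alpha/m$. Take the responses

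$$
\bar y(a_k^\pm)=\pm z_k,\qquad\bar y(o_k)=3 .
$$

The envelope at $o_k$ equals $-\frac12|z_k-z_{k+1}|$, so both instances have $\Delta=3+1/m$.

We claim that $y^*(a_k^\pm)=1\pm\bar z$ and $y^*(o_k)=1$. This vector is the restriction of an affine function, so it lies in $\mathcal Y$. Define

$$
\nu_k^\pm=e_{o_k}-\tfrac12\big(e_{a_k^\pm}+e_{a_{k+1}^\mp}\big),\qquad\sigma_k=\sum_{l=1}^k(z_l-\bar z).
$$

Each $\nu_k^\pm$ lies in the polar cone of $\mathcal Y$ and is orthogonal to the proposed $y^*$. Also, $\sigma_0=\sigma_m=0$ and $0\le\sigma_k\le2\alpha(1-\alpha)\le\frac12$. Comparing coordinates shows that

$$
\bar y-y^*=\sum_{k=1}^m\big[(1-2\sigma_k)\nu_k^++(1+2\sigma_k)\nu_k^-\big].
$$

All coefficients are nonnegative, which proves the claim. It follows that $R^2=6m+2\sum_k(z_k-\bar z)^2\le7m$.

The two instances differ only at the points $a_k^\pm$ with $m/2<k\le3m/4$. These are at graph distance more than $m/2$ from each of the $m/2$ points $a_k^\pm$ with $1\le k\le m/4$. At the latter points, an $(m/2)$-local method returns the same values in both instances, while the optimal values differ by $1/(2m)$. The two squared errors therefore sum to at least

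$$
\frac m2\cdot\frac12\cdot\frac1{4m^2}=\frac1{16m}.
$$

One of them is at least $1/(32m)\ge R^2/(224m^2)>\epsilon R^2$. ∎

Taking the largest admissible $m$ shows that local methods need $\Omega(\epsilon^{-1/2})$ rounds. On these instances, E-APG uses $\mathcal O(\epsilon^{-1/2}\log^{9/2}(1/\epsilon))$ rounds.

## 5 Conclusion

We have shown that a feasible convex fit with residual sum of squares within a factor $1+\epsilon$ of the optimum can be computed deterministically in $\tilde{\mathcal O}(n/\sqrt\epsilon)$ parallel rounds, for every design. This improves the exponents $1$ and $3/2$ of [3] to $1/2$, and it removes the geometric constants from the bound for the fitted values. The exponent is optimal among local methods; we make no such claim for unrestricted algorithms. The results are worst-case guarantees. The numerical constants of E-APG are large, and we have not tested it experimentally. It remains open whether the factor $n$ can be removed from the number of rounds.
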